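# The distance from utility maximization to max–min fairness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Max–min fairness is a limit of utility maximization, and this paper determines how slowly the limit may be approached. Consider networks with $n$ users, each with a single route. Let $\phi$ be the golden ratio, let $\alpha\ge2$, and put $N=n-\log_\phi\alpha$. The largest factor by which a user's $\alpha$-fair rate can differ from its max–min fair rate is $1+\Theta(\phi^n/\alpha)$ when $N\le0$, and $N-(2+o(1))\sqrt N$ as $N\to\infty$. Thus $\alpha$ must be exponential in $n$ to guarantee any constant factor, and our examples refute a claim in the literature that a logarithmic value suffices. With a weaker second-order term, the lower bounds extend to all additive, increasing, strictly concave and differentiable utilities, where $\alpha$ is replaced by a measure of the inelasticity of demand. In particular, to first order in $n$, no fixed utility function is a better worst-case approximation to max–min fairness than the logarithm.

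## 1 Introduction

Kelly [7] identified proportional fairness with the logarithmic utility function, and asked whether max–min fairness has a utility function of its own. He obtained it as the limit, as $\alpha\to\infty$, of the family $-(-\log x)^\alpha$. Mo and Walrand [9] obtained the same limit from the $\alpha$-fair utilities, whose derivative is $x^{-\alpha}$, and raising $\alpha$ is used in traffic engineering as a way to approach max–min fair rates [5]. We ask how good an approximation a finite $\alpha$ provides, and whether other utilities can do better.

Marašević, Stein and Zussman [8, Lemma 4.34] state that every $\alpha$-fair rate is within a factor $1\pm\varepsilon$ of its max–min fair value once $\alpha\ge\varepsilon^{-1}\log(nA_{\max})$. Here the users have equal weights and, for a network, $A_{\max}$ is the ratio of the largest capacity to the smallest. We shall see that this statement is false, although our examples do not bear on the algorithms of that paper. Abernethy, Schapire and Syed [1] study exponential utilities on general feasible sets. They bound the shortfall of the two smallest components, and show that the others may converge arbitrarily slowly. Their slow examples are line segments. For networks with single routes there is instead a uniform rate of convergence, which we determine.

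Max–min fair rates are known to be sensitive to perturbations. Afek, Mansour and Ostfeld [2] show that adding a flow of rate $\delta$ can move another rate by order $2^{n/2}\delta$, and by at most order $2^n\delta$. Our construction exploits the same phenomenon, through the classical triangular 0–1 matrix whose inverse has Fibonacci entries (see [6]). It must also control the shadow prices, through which large flows act back upon small ones.

Section 2 describes the model, and attaches to any collection of utilities an exponent that generalizes $\alpha$. Section 3 constructs networks in which a small error is first amplified and then concentrated on one user. Section 4 shows that these networks are essentially the worst possible. Section 5 applies the results to Kelly's family and to aggregate throughput. Tang, Wang and Low [11] found that a fairer allocation can carry more traffic. We show that the passage from a large but subexponential $\alpha$ to the limit can multiply throughput by about $n/4$, and no more.

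## 2 The model

We use the model of [7], with one route for each user. Let $S$ be a set of $n\ge3$ users. A *network* has a finite set of resources, with capacities $C_j>0$, and gives each user a non-empty set of resources as its route. We identify a resource $j$ with the set of users whose routes contain it. For $T\subseteq S$ write $x(T)=\sum_{s\in T}x_s$. Rates $x\ge0$ are *feasible* if $x(j)\le C_j$ for all $j$, and they *fill* resource $j$ if $x(j)=C_j$.

User $s$ has a utility $U_s$ that is increasing, strictly concave and continuously differentiable on $(0,\infty)$, with $U_s(0)=U_s(0+)\ge-\infty$. Write $U=(U_s,s\in S)$, and let $x$ be the solution of the following problem.

*SYSTEM*:

$$\text{maximize }\sum_{s\in S}U_s(x_s)\quad\text{subject to }x(j)\le C_j\text{ for all }j,\quad\text{over }x\ge0.$$

Let $z$ be the max–min fair vector. It is the unique feasible vector under which every user $s$ has a *bottleneck*: a resource $j\ni s$, filled by $z$, such that $z_t\le z_s$ for all $t\in j$ [4]. Define the *discrepancy*

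$$\rho(U)=\sup\ \max_{s\in S}\ \max\left\{\frac{x_s}{z_s},\frac{z_s}{x_s}\right\},$$

where the supremum is over all networks on $S$.

We assume that each $U_s'$ maps $(0,\infty)$ onto $(0,\infty)$, since otherwise $\rho(U)=\infty$. To see this, take two resources $\{s,u\}$ and $\{s,v\}$ of capacity $c$, so that $z_s=c/2$. If some $U_t'(0+)$ is finite, let $s$ minimize this quantity; then $x_s=0$ for small $c$. If some $U_t'(\infty)$ is positive, let $s$ minimize this quantity and choose $u\ne s$ with $U_u'(\infty)>0$. Then either $x_s=0$ or $U_s'(x_s)\ge U_u'(\infty)+U_s'(\infty)$, and so $x_s$ stays bounded as $c\to\infty$.

Under this assumption a feasible $x$ solves *SYSTEM* if and only if there are prices $\mu_j\ge0$ with

$$U_s'(x_s)=\sum_{j\ni s}\mu_j\quad(s\in S),\qquad \mu_j=0\ \text{ unless }x\text{ fills }j.\tag{1}$$

Write $\lambda_s=U_s'(x_s)$. The inverse $D_s$ of $U_s'$ is the demand function of user $s$. Define

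$$\gamma=\sup_{s,t\in S,\ \lambda>0}\frac{D_t(\lambda)}{D_s(2\lambda)}\in(1,\infty],\qquad \beta=\frac1{\log_2\gamma},$$

and call $\beta$ the *exponent* of $U$. It is large when the users' demands are similar and respond little to price. If all users have the $\alpha$-fair utility then $\beta=\alpha$. Taking $2\lambda=U_s'(y)$ in the definition shows that, for all $s$ and $t$,

$$U_t'(y^*)\le\tfrac12U_s'(y)\qquad\text{whenever }y^*\ge\gamma y.\tag{2}$$

Say that $U$ is *regular* if all users have the same utility and the charge per unit time, $yU_s'(y)$, is non-increasing in $y$. This implies $\beta\ge1$, and holds for the $\alpha$-fair utility when $\alpha\ge1$.

Finally, let $\phi=(1+\sqrt5)/2$ and

$$\ell=\log_\phi\max\{\beta,1\},\qquad N=n-\ell.$$

Roughly, utilities of exponent $\beta$ can hold $\ell$ users near their max–min fair rates, and $N$ counts the rest. Implied constants are absolute unless we say otherwise.

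## 3 An example: amplifying a small error

Put $\sigma=\min\{\gamma-1,1\}$. For $\beta\ge1$ we have $(\log2)/\beta\le2^{1/\beta}-1\le1/\beta$. Hence, for every $\beta$,

$$\phi^{-\ell-1}\le\sigma\le\phi^{-\ell}.\tag{3}$$

We build a network in stages. The unit of rate may be changed between stages, since this does not affect $\gamma$. Any users left over at the end are given private resources of unit capacity.

**Lemma 1** *There is a network on at most three of the users in which some user has $x_s\le(1-\sigma/11)z_s$.*

*Proof.* Choose $s,t,\lambda$ such that

$$D_t(\lambda)\ge(1+\sigma/2)\,r,\qquad\text{where }r=D_s(2\lambda).\tag{4}$$

Let $\theta=1+\sigma/5$, so that $\theta^2\le1+\sigma/2$. Let $u,v$ be two users other than $s$.

Suppose first that $D_u(\lambda)$ and $D_v(\lambda)$ are both at least $\theta r$. Take resources $\{s,u\}$ and $\{s,v\}$, with capacities $r+D_u(\lambda)$ and $r+D_v(\lambda)$. A price $\lambda$ on each shows that $x_s=r$. The rate $z_s$ is half the smaller capacity, and so is at least $(1+\theta)x_s/2$.

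Suppose instead that $D_u(\lambda)<\theta r$, say. Then $D_t(\lambda)>\theta D_u(\lambda)$, and so $t\ne u$. Take a single resource $\{t,u\}$ of capacity $D_t(\lambda)+D_u(\lambda)$. Its price is $\lambda$, and $z_u\ge(1+\theta)x_u/2$.

In either case the result follows from $2/(1+\theta)\le1-\sigma/11$. □

Each later stage adds new users and new resources. Old users may be placed on new resources, but only on those of price zero, and no new user is placed on an old resource. The old users therefore keep their bottlenecks and their conditions (1). To confirm proposed rates for the enlarged network, it is enough to check feasibility at the new resources and to find prices and bottlenecks for the new users.

Fix $\eta=1/1100$.

**Lemma 2** *There is a network on at most $\min\{n,\ell+3\}$ of the users in which some user has $x_s\le(1-\eta\min\{\phi^N,1\})z_s$.*

*Proof.* Let $L$ be the largest even integer not exceeding $\max\{0,\min\{n,\ell\}-3\}$. Label the user found in Lemma 1 as user $0$. Choose units so that $z_0=1$ and $x_0\le1-\delta$, where $\delta=\sigma/11$. If $L=0$ we add nothing.

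Otherwise $\ell\ge L+3$, so that $\gamma=1+\sigma$ and $\sigma\phi^{L+2}\le1$. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and recall that $\phi^{i-2}\le F_i\le\phi^{i-1}$. Add users $1,\dots,L$, with proposed rates

$$z_i=1+\sigma\phi^{i+2},\qquad x_i=z_i+(-1)^{i+1}\delta F_i.$$

For each $i$ add a resource

$$j_i=\{i\}\cup\{i-1,i-3,i-5,\dots\}$$

of capacity $z(j_i)$, where the list ends at $0$ or $1$. For odd $i$ add also a private resource $\{i\}$ of capacity $x_i$.

The vector $z$ is feasible, and $j_i$ is a bottleneck for user $i$ because $z_0<z_1<\dots<z_L$. The identities

$$F_{2k}=F_{2k-1}+F_{2k-3}+\dots+F_1,\qquad F_{2k+1}=F_{2k}+F_{2k-2}+\dots+F_2+1$$

show that $x(j_i)=z(j_i)$ for even $i$, and $x(j_i)\le z(j_i)$ for odd $i$. Thus $x$ is feasible too.

For $1\le i<L$ we have $x_i\le2+1/11$, and therefore

$$x_{i+1}-x_i\ \ge\ \sigma\phi^{i+1}-\delta F_{i+2}\ \ge\ \tfrac{10}{11}\phi^2\sigma\ \ge\ \sigma x_i.$$

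By (2), $\lambda_{i+1}\le\lambda_i/2$. For even $i$ give $j_i$ the price $\lambda_i$. For odd $i$ give $j_i$ the price zero, and give $\{i\}$ the price

$$\lambda_i-\lambda_{i+1}-\lambda_{i+3}-\dots-\lambda_L\ \ge\ 0.$$

These prices satisfy (1), and vanish on the new resources used by user $0$. The proposed rates are thus correct.

Since $L$ is even and $z_L\le2$, we have $1-x_L/z_L\ge\sigma\phi^{L-2}/22$. This holds also when $L=0$. Finally $L>\min\{n,\ell\}-5$, so by (3) the last quantity is at least $\min\{\phi^N,1\}/(22\phi^8)$, and $22\phi^8<1100$. □

The next step pools the shortfalls of several users.

**Lemma 3** *Suppose a network has a set $T$ of users with $z(T)-x(T)\ge g>0$ and $z_t\le h$ for all $t\in T$. Put $R=g+h$, and let $b,k\ge1$. Any $b+k$ new users can be added, without changing the old rates, so that $b$ of them have $x_t=R$ and $z_t=h$, while the other $k$ have*

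$$x_s=D_s\big(U_s'(R)/k\big),\qquad z_s=x_s+bg.\tag{5}$$

*Proof.* Let $K$ consist of $k$ new users with the smallest values of $U_s'(R)$, and let $B$ consist of the others. For each $t\in B$ add resources $\{t\}$ and $T\cup\{t\}$. For each $s\in K$ add resources $\{s\}$ and $B\cup\{s\}$. Let the capacity of each new resource be the larger of its loads under $x$ and $z$, so that both vectors are feasible.

The vector $z$ fills $T\cup\{t\}$, since $z(T)+h\ge x(T)+R$, and it fills $\{s\}$. These resources are bottlenecks for $t$ and $s$ respectively. The vector $x$ fills $\{t\}$, and it fills $B\cup\{s\}$, since $bR+x_s=bh+z_s$. Give $B\cup\{s\}$ the price $U_s'(R)/k$, and give $\{t\}$ the price

$$U_t'(R)-\frac1k\sum_{s\in K}U_s'(R)\ \ge\ 0.$$

With the other new prices set to zero, condition (1) holds. □

In (5), $x_s=R$ if $k=1$, and $x_s=Rk^{1/\alpha}$ for the $\alpha$-fair utility.

**Theorem 1** *For every $U$,*

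*(i) $\rho(U)\ge1+\eta\min\{\phi^N,1\}$;*

*(ii) if $N\ge1$, then $\rho(U)\ge N-O(\sqrt N)$;*

*(iii) if $N\ge1$ and all users have the $\alpha$-fair utility with $\alpha\ge2$, then $\rho(U)\ge N-2\sqrt N-O(N^{3/8})$.*

*Proof.* Part (i) follows from Lemma 2. For the other parts we may suppose that $N$ is large. Lemma 2 leaves at least $M=\lceil N\rceil-3$ users unused. It provides a user $u$ with $z_u=1$ and $x_u\le1-\eta$, in suitable units. Let $a=\lceil\sqrt M\rceil$.

For (ii), apply Lemma 3 a total of $a$ times, each time with $T=\{u\}$, $g=\eta$, $h=1$ and $b=k=1$. This uses $2a$ users, of whom $a$ have $x_s=1+\eta$ and $z_s=1+2\eta$. Take these $a$ users as $T$, and apply the lemma once more with $g=a\eta$, $h=2$, $k=1$ and $b=M-2a-1$. The last user has

$$\frac{z_s}{x_s}=1+\frac{bg}{g+h}\ \ge\ b-\frac{bh}{g},\tag{6}$$

which is $M-O(\sqrt M)$.

For (iii), let $d=\lceil M^{3/8}\rceil$. Apply Lemma 3 with $T=\{u\}$, $g=\eta$, $h=1$, $b=d$ and $k=a$. This gives $a$ users with $x_s\le2\sqrt a$ and $z_s=x_s+d\eta$. Take these as $T$, and apply the lemma with

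$$g=ad\eta,\qquad h=2\sqrt a+d\eta,\qquad k=1,\qquad b=M-a-d-1.$$

Now $h/g\le M^{-1/2}+O(M^{-5/8})$, and (6) gives $z_s/x_s\ge M-2\sqrt M-O(M^{3/8})$. □

If all users share one fixed utility function then $\ell$ is a constant, and so $\rho(U)\ge n-O(\sqrt n)$ for large $n$. The theorem also allows the utilities to be chosen with knowledge of the routes. Indeed every network on $S$ is equivalent, for suitable capacities, to the one that has a resource for each non-empty subset of $S$.

Long routes and crowded resources are not needed for exponential growth. Start from the network of Lemma 1, with a user for which $z_s=1$ and $x_s=1-\delta$. Apply Lemma 3 repeatedly with $b=2$ and $k=1$, taking $T$ to be the user most recently produced by (5). After $i$ steps this user has

$$z_s=1+3(2^i-1)\delta,\qquad z_s-x_s=2^i\delta.$$

No resource has more than three users, and no route has more than four resources.

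For instance, take the $\alpha$-fair utility with $\alpha=100$, so that $\delta=(\gamma-1)/(\gamma+1)=0.00346\ldots$. Nine steps give a network of 30 users, with capacities between 1 and 14, in which one user is 28% below its max–min fair rate. The statement quoted from [8] would limit the error to 6.1%.

## 4 A matching upper bound

Throughout this section $\beta\ge1$. Fix a network, and let

$$S^+=\{s:x_s\ge z_s\},\qquad S^-=\{s:x_s<z_s\},\qquad e_s=\frac{|x_s-z_s|}{z_s}.$$

We bound the errors in each set by the errors in the other. If $s\in S^+$ has bottleneck $j$, then $x(j)\le z(j)$, and every $t\in j$ has $z_t\le z_s$. Hence

$$e_s\le\sum_{t\in S^-:\ z_t\le z_s}e_t\qquad(s\in S^+).\tag{7}$$

If $s\in S^-$ and $j\ni s$ has a positive price, then $z(j)\le x(j)$, and so $z_s-x_s\le\sum_{t\in j\cap S^+}(x_t-z_t)$. Multiply by $\mu_j/\lambda_s$ and sum over the route of $s$. (A similar summation is used in [3] to bound $\alpha$-fair rates from below.) The resources shared by $s$ and $t$ have total price at most $\min\{\lambda_s,\lambda_t\}$, and therefore

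$$z_s-x_s\le\sum_{t\in S^+}w_{st}(x_t-z_t)\qquad(s\in S^-),\qquad\text{where }w_{st}=\min\{1,\lambda_t/\lambda_s\}.\tag{8}$$

Let $i=\lfloor\log_\gamma(x_t/x_s)\rfloor$. Then $w_{st}\le2^{-i}$, trivially if $i\le0$ and by repeated use of (2) otherwise. Since $\gamma^\beta=2$,

$$w_{st}\le2(x_s/x_t)^\beta.\tag{9}$$

We also have

$$w_{st}x_t\le\gamma x_s,\qquad\text{and, for regular }U,\qquad w_{st}x_t\le\min\{x_s,x_t\}.\tag{10}$$

The first inequality is clear if $x_t\le\gamma x_s$, and follows from (9) otherwise. The second holds because $x_t\ge x_s$ then implies $\lambda_tx_t\le\lambda_sx_s$.

Many users with small errors can together make the sum in (8) appreciable. But such users take almost no part in amplifying errors, and the next lemma sets one effect against the other. Let $k\ge0$ be the largest integer such that at least $k$ users in $S^+$ have $e_t\le k/\beta$. Let $K$ consist of $k$ users in $S^+$ with the smallest errors, so that $e(K)\le k^2/\beta$.

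**Lemma 4** *If $\beta\ge3$ and $k\le m\le n$, then some set of $m$ users has total error at most $30\phi^m/\beta$. In particular,*

$$\sum_{s\in S}e_s\le30\phi^n/\beta.\tag{11}$$

*Proof.* Let $s\in S^-$, and divide (8) by $z_s$. A term with $z_t<z_s$ is then at most $e_t$. For a term with $z_t\ge z_s$, put $u=x_t/z_s-1$. We have $u\ge e_t$, $(x_t-z_t)/z_s\le u$ and $x_t/x_s\ge1+u$. By (9) and Bernoulli's inequality, the term is at most

$$\frac{2u}{(1+u)^\beta}\le\frac{2u}{(1+\beta u/3)^3}\le\frac{54}{\beta(3+\beta e_t)^2}.$$

For $i>k$ the $i$th smallest error in $S^+$ exceeds $i/\beta$, by the choice of $k$. Hence these terms sum to at most

$$\frac1\beta\Big(6k+54\sum_{i\ge1}(3+i)^{-2}\Big)\le\frac{6k+18}{\beta}.$$

Now $k^2+6k+18\le18\phi^k$ for all integers $k\ge0$. With $P_0=18\phi^k/\beta$, we conclude that

$$e_s\le P_0+\sum_{t\in S^+\setminus K:\ z_t<z_s}e_t\qquad(s\in S^-).\tag{12}$$

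List the users outside $K$ in increasing order of $z_s$, breaking ties so that members of $S^-$ come first. Among the first $i$ users listed, let $P_i-P_0$ be the total error of those in $S^+$, and let $Q_i$ be the total error of those in $S^-$. By (7) and (12), each step leaves one of $P_i,Q_i$ unchanged, and increases the other by at most the unchanged value. Put

$$\Phi_i=\phi\max\{P_i,Q_i\}+\min\{P_i,Q_i\}.$$

Since $\phi^2=\phi+1$,

$$\Phi_{i+1}\le\phi(P_i+Q_i)+\max\{P_i,Q_i\}=\phi\,\Phi_i.$$

The total error of $K$ and the first $i=m-k$ listed users is therefore at most

$$P_i+Q_i\le\Phi_i\le\phi^{i+1}P_0\le30\phi^m/\beta.\qquad\square$$

**Theorem 2** *Suppose that $\beta\ge1$. Then*

*(i) $\rho(U)\le1+O(\phi^N)$;*

*(ii) if $N\ge0$, then $\rho(U)\le2^{1/\beta}N+O(\log(N+2))$;*

*(iii) if $N\ge0$ and $U$ is regular, then $\rho(U)\le N-2\sqrt N+O(\log(N+2))$.*

*Proof.* Let $N^+=\max\{N,0\}$. We first find a set $E$ of users with

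$$e(E)\le\tfrac12,\qquad M:=n-|E|\le N^++O(\log(N^++2)).\tag{13}$$

If $\beta<60n^2$ then $n\le N+\log_\phi(60n^2)$. This forces $n=O(N^++1)$, and so the empty set satisfies (13). Otherwise let $m=\min\{n,\lfloor\log_\phi(\beta/60)\rfloor\}$. If $m\ge k$, take the set provided by Lemma 4. If $m<k$, take $E=K$, whose total error is at most $n^2/\beta$. In both cases $M\le n-m\le N^++10$.

Suppose that, outside $E$, there are $p$ users in $S^+$ and $q$ users in $S^-$, so that $p+q=M$. Let

$$V=\sum_{t\in S^+}\Big(1-\frac{z_t}{x_t}\Big),\qquad W=\sum_{t\in S^-}\Big(1-\frac{x_t}{z_t}\Big).$$

Each term is at most $\min\{1,e_t\}$, and so $V\le p+\frac12$ and $W\le q+\frac12$. From (7), (8) and (10),

$$\frac{x_s}{z_s}\le1+W,\qquad\frac{z_s}{x_s}\le1+\gamma V\qquad(s\in S).\tag{14}$$

Both ratios are thus at most $\gamma M+2$, which proves (ii). It also proves (i) when $\phi^N>1/60$. When $\phi^N\le1/60$ we have $\beta\ge3$, and (11) bounds both ratios by $(1-30\phi^N)^{-1}\le1+60\phi^N$.

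If $U$ is regular, the factor $\gamma$ in (14) may be omitted. Each term of $W$ is then at most $V/(1+V)\le1-1/(p+2)$, and so

$$W-\tfrac12\ \le\ q\Big(1-\frac1{p+2}\Big)=M+3-(p+2)-\frac{M+2}{p+2}\ \le\ M+3-2\sqrt{M+2}.$$

The same argument, with the two sets exchanged, bounds $V$. Both ratios in (14) are therefore at most $M+5-2\sqrt{M+2}$. This expression increases with $M$, and (iii) follows from (13). □

Theorems 1 and 2 together give the following.

**Corollary 1** *If $\beta\ge\phi^n$ then $\rho(U)=1+\Theta(\phi^n/\beta)$. As $N\to\infty$, regular utilities have $\rho(U)=N-\Theta(\sqrt N)$, and the $\alpha$-fair utilities with $\alpha\ge2$ have*

$$\rho(U)=N-2\sqrt N+O(N^{3/8}),\qquad N=n-\log_\phi\alpha.$$

## 5 Two applications

Consider first Kelly's family $U_{(\alpha)}(y)=-(-\log y)^\alpha$, defined for $0<y<1$ and $\alpha\ge1$. Its relative curvature is

$$-\frac{yU_{(\alpha)}''(y)}{U_{(\alpha)}'(y)}=1+\frac{\alpha-1}{\log(1/y)}.\tag{15}$$

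This tends to 1, the value for the logarithm, as $y\to0$. The quality of the approximation thus depends on the scale of the capacities, and we fix a range for them.

**Corollary 2** *Let $n$ exceed a sufficiently large absolute constant, let every user have utility $U_{(\alpha)}$, and put $N^*=n-\log_\phi(1+\alpha/\log n)$. Over networks whose capacities all lie in $[n^{-2},\frac12]$, the discrepancy is $1+\Theta(\phi^{N^*})$ if $N^*\le0$, and $N^*-\Theta(\sqrt{N^*})$ as $N^*\to\infty$.*

*Proof.* For $c=2,3$ let $U^c$ agree with $U_{(\alpha)}$ on $[n^{-c},\frac12]$, and continue it beyond each endpoint with the relative curvature held at its value there. By (15), $U^c$ is regular, with exponent $\beta_c=1+(\alpha-1)/(c\log n)$. Its value of $N$ is $N^*+O(1)$.

For the upper bound, let $x$ be optimal for $U_{(\alpha)}$ on a network of the stated kind. Condition (1) and the second inequality of (10) apply, and give

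$$\lambda_sn^{-2}\le\sum_{j\ni s}\mu_jx(j)\le\lambda_s\sum_{t\in S}w_{st}x_t\le n\lambda_sx_s.$$

So all the rates $x_s$ lie in $[n^{-3},\frac12]$. By (1), $x$ is optimal also for $U^3$, and Theorem 2 applies.

For the lower bound, carry out the constructions of Theorem 1(i) and (ii) for $U^2$. On $[n^{-2},2n^{-2}]$ the relative curvature is $(1+o(1))\beta_2$, uniformly in $\alpha$. Hence (4) holds with $r=n^{-2}$ when $n$ is large. Every capacity and every rate $x_s$ in the construction lies between $r$ and $O(n^{3/2}r)$, and so lies in $[n^{-2},\frac12]$. By (1), $x$ is optimal also for $U_{(\alpha)}$. □

Next we show that the discrepancy need not be confined to a few users.

**Theorem 3** *Let all users have the $\alpha$-fair utility, with $\alpha\ge1$. Then every network satisfies $z(S)\le(1+n/4)\,x(S)$. If $n\to\infty$ with $\alpha/\log n\to\infty$ and $\log\alpha=o(n)$, there are networks with*

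$$z(S)=\big(\tfrac14+o(1)\big)\,n\,x(S).$$

*Proof.* Let $p=|S^+|$ and $q=|S^-|$. By (8) and (10),

$$z(S)-x(S)\le\sum_{s\in S^-}\sum_{t\in S^+}\min\{x_s,x_t\}\le\sum_{s\in S^-}\sum_{t\in S^+}\frac{qx_s+px_t}{n}=\frac{pq}{n}\,x(S),$$

and $pq\le n^2/4$.

For the second statement, note that $N\sim n$. Follow the proof of Theorem 1(ii), but in the last application of Lemma 3 take $b=k=\lfloor(M-2a)/2\rfloor$. Then $b\sim n/2$, $g\to\infty$, $R\sim g$ and $k^{1/\alpha}\to1$. All users outside this last step have rates $O(1)$. Hence

$$x(S)=O(n)+bR+kRk^{1/\alpha}\sim ng,\qquad z(S)\ge kbg\sim n^2g/4.\qquad\square$$

In these networks about half of the users receive only about $2/n$ of their max–min fair rates.

## 6 Concluding remarks

In Kelly's second decomposition [7], user $s$ pays the charge $m_s=x_sU_s'(x_s)$ and the network maximizes $\sum_sm_s\log x_s$. By Theorem 1, the equilibrium can stay within a constant factor of max–min fairness on all networks only if $\beta=\Omega(\phi^n)$, for large $n$. By (2), a user's charge must then fall by a factor $2^{\Omega(\phi^n)}$ whenever its rate doubles. Moderate charges suffice if they may depend on the capacities. Choose a bottleneck $j(s)$ for each user $s$, and add $1/z_s$ to its price. The charges $m_t=\sum_{s:\,t\in j(s)}z_t/z_s$ then lie in $[1,n]$ and produce exactly $z$.

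The bound $n-O(\sqrt n)$ uses little of the structure of utility maximization. Consider any rule that assigns feasible rates to every network and has three properties:

- it divides the whole capacity of an isolated resource equally;
- it treats disjoint networks separately;
- its rates are unchanged by the addition of a capacity constraint that they already satisfy.

The last is Nash's independence condition [10]. If such a rule differs from max–min fairness on even one network, then some user there has $x_s<z_s$. Lemma 3 with $k=1$ holds for the rule, as we see by adding $B\cup\{s\}$ first and the other resources afterwards. The proof of Theorem 1(ii) then gives a discrepancy of at least $n-O(\sqrt n)$, with a constant depending on the rule.

The upper bounds depend on each user having a single route. Take $k$ resources of unit capacity, let user 1 pass through all of them, and let user 2 divide its traffic among them. Then $z_2=k/(k+1)$, while $U_1'(1-x_2/k)=kU_2'(x_2)$, and so $x_2\to\infty$ with $k$. With a choice of routes there is therefore no bound in terms of $n$ and $\beta$ alone.

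All our results concern the worst case. We have not determined which restricted topologies allow a value of $\alpha$ polynomial in $n$, or what value suffices when the capacities are random.
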